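# How Cold Can the Activation Dense-to-sparse Gate Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense-to-sparse gate makes a mixture of experts sparse by lowering a softmax temperature $\tau$. To make $\tau$ estimable, Nguyen, Akbarian and Ho (2024) inserted an activation function before the softmax and derived parametric rates at fixed temperature. We ask what this remedy costs when the gate is actually sparse, that is, as $\tau\to0$. For any real-analytic activation and any compact family of regular routers, the sample size needed to estimate $\tau$ is $\tau^{-(2m-1)}$ up to a logarithm, where $m$ is an order of contact along the routing boundaries. Every odd exponent occurs. For the sigmoid gate in its original normalization, only $1$, $3$ and $5$ occur. One curved boundary gives $\tau^{-1}$, whereas two experts need $\tau^{-3}$ samples, or $\tau^{-5}$ when their biases agree. For almost every sigmoid router that uses all its experts in dimension at least two, we determine the rate of temperature estimation, and maximum likelihood attains it up to a logarithm. In all cases the experts are estimated at the parametric rate, uniformly in $\tau$.

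## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate (Jacobs et al., 1991). The dense-to-sparse gate of Nie et al. (2022) divides the gating scores by a temperature $\tau$. As $\tau$ decreases, each input is assigned to essentially one expert.

With linear scores, the temperature is confounded with the scale of the router. Nguyen, Akbarian and Ho (2024) therefore proposed the *activation dense-to-sparse gate*. Under an independence condition on the activation, they obtained the rate $\widetilde{\mathcal O}(n^{-1/2})$ when the number of experts is known. Nguyen, Ho and Rinaldo (2025) treated general routers in regression, and Pham et al. (2026) proposed a Euclidean score for tempered sigmoid gates. These works hold the true temperature fixed.

Low temperatures have been studied in other settings. For binary regression with a linear score and noise level $\tau$, Kuchelmeister and van de Geer (2024) estimate the direction at rate $\widetilde{\mathcal O}(\sqrt{\tau/n})$ and the signal strength with relative error $\widetilde{\mathcal O}((n\tau)^{-1/2})$. Hsu and Mazumdar (2024) prove corresponding lower bounds for the direction. Ekner and Nejstgaard (2013) discuss the weak identification of the transition speed in smooth transition models. For MoE, Rastegar (2026) controls the difference between soft and hard population risks by the mass of a layer around the routing boundaries, but does not study estimation rates.

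This paper determines how the cost of the activation gate grows as the temperature falls. It can exceed the cost suggested by linear theory by any even power of $1/\tau$.

**Problem setup.** There are $k\ge2$ experts, and $k$ is known. A *router* $\theta=(\beta_i,c_i)_{i\le k}\in(\mathbb R^d\times\mathbb R)^k$ has scores and score differences
$$s_i^\theta(x)=\sigma(\beta_i^\top x)+c_i,\qquad s_{ij}^\theta=s_i^\theta-s_j^\theta .$$
For $G=(\theta,\tau,\eta)$ with $\eta_i=(a_i,b_i,\nu_i)$, define
$$p_G(y|x)=\sum_{i=1}^k\pi_i(x)\,f(y\,|\,a_i^\top x+b_i,\nu_i),\qquad \pi_i(x)=\frac{e^{s_i^\theta(x)/\tau}}{\sum_je^{s_j^\theta(x)/\tau}},$$
where $f(\cdot|\mu,\nu)$ is the Gaussian density with mean $\mu$ and variance $\nu$. We observe $n\ge2$ independent pairs $(X,Y)$ from $G_*=(\theta^*,\tau_*,\eta^*)$, with $X\in\mathcal X$. The parameters $\theta^*,\eta^*$ are fixed, while $\tau_*\in(0,1]$ may depend on $n$.

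Let $I_\theta(x)$ be the set of indices with the largest score. The *cells* and *walls* of $\theta$ are
$$\mathcal C_i=\{x\in\mathcal X:I_\theta(x)=\{i\}\},\qquad W_{ij}=\{x\in\operatorname{int}\mathcal X:I_\theta(x)=\{i,j\}\}.$$
Unless another router is named, they refer to $\theta^*$.

**Definition 1.1 (Regular router).** A router is *regular* if the following hold for all $i\ne j$ and $x\in\mathcal X$:

- (R1) $\mathcal C_i$ is nonempty;
- (R2) $s^\theta_{ij}(x)=0$ implies $\nabla s^\theta_{ij}(x)\neq0$;
- (R3) $i,j\in I_\theta(x)$ implies $x\in\overline{W_{ij}}$.

On a ball or a polytope, (R2) and (R3) hold on an open set of routers of full measure (Appendix D).

**Maximum likelihood estimation.** The MLE $\widehat G_n=(\widehat\theta,\widehat\tau,\widehat\eta)$ is any maximizer of the likelihood over $\theta\in\Theta$, $\tau\in[1/n,1]$ and $\eta_i\in H_i$.

**Assumptions.** We assume the following throughout.

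**(A.1)** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. On it, the density of $X$ lies between two positive constants. The activation $\sigma$ is real analytic on $\mathbb R$.

**(A.2)** The set $\Theta\ni\theta^*$ is compact. The sets $H_i\ni\eta_i^*$ are disjoint compact subsets of $\mathbb R^d\times\mathbb R\times(0,\infty)$.

**(A.3)** For each $x\in\mathcal X$, the pairs $(a_i^{*\top}x+b_i^*,\nu_i^*)$ are distinct.

**(A.4)** The router $\theta^*$ is regular.

Disjointness in (A.2) fixes the labels. Distinct variances suffice for (A.3).

**Technical challenges.** Two features of the sparse limit require new arguments.

**(C.1) The activation looks linear.** The gate varies appreciably only within distance $O(\tau_*)$ of a wall, and across that layer a smooth score is nearly affine. Linear independence on all of $\mathcal X$ therefore does not determine the rates. We must find which derivatives *on the walls* identify the temperature.

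**(C.2) Compactness is lost.** The ratio $\tau_*/\widehat\tau$ has no uniform bound. If the weights, biases and temperature shrink together, the fitted gate can even converge to a linear gate. Such limits have to be ruled out by the data.

**Table 1.** Sample sizes and rates for the sigmoid gate of Section 3, up to logarithms. In a *star*, every wall borders the expert with constant score, as always happens when $k=2$. The lower bounds on the errors in the second row exclude two bias values.

| True router | Samples needed | Relative error of $\widehat\tau$ | Router error at a wall of lowest order | Expert error |
|---|---|---|---|---|
| Has a curved wall | $\tau_*^{-1}$ | $(n\tau_*)^{-1/2}$ | $(\tau_*/n)^{1/2}$ | $n^{-1/2}$ |
| Star, some bias nonzero | $\tau_*^{-3}$ | $(n\tau_*^3)^{-1/2}$ | $(n\tau_*^3)^{-1/2}$ | $n^{-1/2}$ |
| Star, all biases zero | $\tau_*^{-5}$ | $(n\tau_*^5)^{-1/2}$ | $(n\tau_*^5)^{-1/2}$ | $n^{-1/2}$ |

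**Main contributions.** Our results fall into two groups.

**1. General activations.** We define the contact order $m$ of a router and prove that $\tau_*^{-(2m-1)}$ is the threshold for estimating the temperature. With two experts in the original normalization, no activation with $\sigma'>0$ improves on $\tau_*^{-3}$.

**2. The sigmoid activation.** We establish Table 1 without requiring the fitted routers to be regular. The main geometric fact is that any small piece of a curved wall determines the two weight vectors, including their lengths, up to one symmetry.

**Outline.** Sections 2 and 3 present these results. Section 4 gives practical implications, and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\epsilon_n=\sqrt{\log(n)/n}$, $s^*_{ij}=s_{ij}^{\theta^*}$, $I_*=I_{\theta^*}$ and
$$h^2(G,G')=\tfrac12\,\mathbb E_X\int\big(\sqrt{p_G(y|X)}-\sqrt{p_{G'}(y|X)}\big)^2dy .$$
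Constants, including those in $\lesssim$ and $\asymp$, may depend on the objects in (A.1)–(A.4). They never depend on $n$, $\tau_*$ or the fitted parameters.

## 2 General Activation Functions

We first identify what can be estimated uniformly in the temperature, and then turn to the temperature itself.

### 2.1 Density, Expert and Routing Estimation

**Theorem 2.1.** *If $\tau_*\in[1/n,1]$, then with probability at least $1-1/n$,*
$$h(\widehat G_n,G_*)\lesssim\epsilon_n,\qquad \|\widehat\eta-\eta^*\|\lesssim\epsilon_n,\qquad \mathbb P_X\big(I_{\widehat\theta}(X)\ne I_*(X)\big)\lesssim(\tau_*\epsilon_n)^{2/3}+\epsilon_n^2 .$$

The proof is in Appendix A. Thus cooling does not obstruct learning the experts or deciding which expert receives an input. We do not claim that the last rate is optimal.

### 2.2 Temperature Estimation

Put $\lambda=\tau_*/\tau$. The fitted and true values of $\log(\pi_i/\pi_j)$ differ by $(\lambda s_{ij}^\theta-s_{ij}^*)/\tau_*$. A wrong temperature is hard to detect when the numerator vanishes to high order on the wall.

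**Definition 2.2 (Contact order).** For $r\ge1$, a pair $(\theta,\lambda)\in\Theta\times(0,\infty)$ is an *$r$-mimic* of $\theta^*$ if

- $I_\theta=I_*$ on $\mathcal X$, and
- for all $i\neq j$, the function $\lambda s^\theta_{ij}-s^*_{ij}$ and its derivatives up to order $r$ vanish on $W_{ij}$.

The *contact order* of $\theta^*$ in $\Theta$ is the least $m\ge1$ for which every $m$-mimic has $\lambda=1$. It is infinite if no such $m$ exists.

**Theorem 2.3.** *Let $m$ be the contact order, and let the true temperature be $\tau_n\to0$.*

*(a) Suppose that every router in $\Theta$ is regular and $m<\infty$. If $n\tau_n^{2m-1}/\log n\to\infty$, then $\widehat\tau/\tau_n\to1$ in probability.*

*(b) For every integer $1\le q\le m$, there are $\theta\in\Theta$ and $\lambda\ne1$ with the following property. If $n\tau_n^{2q-1}$ is bounded, no estimator of the temperature has vanishing relative error under both $(\theta^*,\tau_n,\eta^*)$ and $(\theta,\tau_n/\lambda,\eta^*)$.*

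The proof is in Appendix B. The exponent arises because the informative layer has mass of order $\tau_*$, and the best mimic changes the log odds there by order $\tau_*^{m-1}$.

Call a router *anchored* if $\beta_k=0$ and $c_k=0$. This is the normalization of Nguyen, Akbarian and Ho (2024).

**Proposition 2.4.** *Suppose that $\sigma'>0$.*

*(a) If $k=2$ and $\Theta$ is a neighborhood of $\theta^*$ among anchored routers, then $m\ge2$.*

*(b) In the setting of (a), let $c_1^*=0$ and $\sigma'(z)=\exp(z^{q-1})$ for an integer $q\ge2$. Then $m=q$.*

*(c) If $k=2$, $c_1^*=c_2^*$, and $\Theta$ is a neighborhood of $\theta^*$ among all routers, then $m\ge3$.*

*(d) For any $k$, if every router in $\Theta$ is anchored and has $\|\beta_i\|=1$ for $i<k$, then $m=1$.*

Parts (b) and (d) show that every odd exponent occurs. Part (c) shows that the $\tau_*^{-5}$ obstruction is also present without anchoring.

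**Example.** Take GELU and two anchored experts whose wall is $\{\beta_1^{*\top}x=z_0\}$. For all but finitely many $z_0\in(0,\sqrt2)$, there is an anchored 2-mimic with $\lambda\neq1$. Once $\Theta$ contains it, at least $\tau_*^{-5}$ samples are needed. The example and the proposition are proved in Appendix B.3.

## 3 The Sigmoid Activation Function

In this section $\sigma(z)=1/(1+e^{-z})$, and $\Theta$ is any compact neighborhood of $\theta^*$ among anchored routers. Only $\theta^*$ is assumed regular.

**Definition 3.1 (Order of a wall).** A nonempty wall $W_{ij}$ with $i,j<k$ is *curved* if $\beta_i^*,\beta_j^*$ are linearly independent and $c_i^*\ne c_j^*$. A curved wall has order $1$. A nonempty wall $W_{ik}$ is an *anchor wall*. It has order $2$ if $c_i^*\ne0$ and order $3$ if $c_i^*=0$. The router is a *star* if all its nonempty walls are anchor walls.

Anchor walls lie in hyperplanes. At least one exists, by (R1), (R3) and the connectedness of $\mathcal X$.

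**Loss functions.** The difference $s_{ij}^\theta$ depends on $\xi=(\beta_i,\beta_j,c_i-c_j)$. Since $\sigma(-z)=1-\sigma(z)$, it is unchanged when $\xi$ is replaced by $\xi^\dagger=(-\beta_j,-\beta_i,c_i-c_j)$. We therefore use the pseudometrics
$$\mathcal T(\tau,\tau')=\min\{1,|\log(\tau/\tau')|\},\qquad \mathcal D_{ij}(\theta,\theta')=\min\{1,\|\xi-\xi'\|,\|\xi^\dagger-\xi'\|\}.$$

### 3.1 Upper Bounds

**Theorem 3.2.** *Suppose that $W_{ij}$ has order $m\in\{1,2,3\}$. For all $\theta\in\Theta$, $\tau>0$ and $\eta\in\prod_lH_l$,*
$$h(G,G_*)\gtrsim\tau_*^{m-1/2}\big[\mathcal T(\tau,\tau_*)+\mathcal D_{ij}(\theta,\theta^*)\big]. \tag{1}$$
*If $m=1$ and $h^2(G,G_*)/\tau_*$ is below a sufficiently small constant, then also*
$$\mathcal D_{ij}(\theta,\theta^*)\lesssim\sqrt{\tau_*}\,h(G,G_*). \tag{2}$$
*Consequently, if $\tau_*\ge1/n$, then with probability at least $1-1/n$,*
$$\mathcal T(\widehat\tau,\tau_*)+\mathcal D_{ij}(\widehat\theta,\theta^*)\lesssim\sqrt{\frac{\log n}{n\tau_*^{2m-1}}}.$$
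*On the same event, if $m=1$ and $n\tau_*/\log n$ is sufficiently large, then $\mathcal D_{ij}(\widehat\theta,\theta^*)\lesssim\sqrt{\tau_*}\,\epsilon_n$.*

The proof is in Appendix C. Because an anchor wall always exists, $\widetilde{\mathcal O}(\tau_*^{-5})$ samples suffice for every regular anchored router, for all $d$ and $k$.

### 3.2 Minimax Lower Bounds

Say that the *minimax error at $G_*$ is at least $\delta$* if there is $G'=(\theta',\tau',\eta^*)$ such that

- $\theta'\in\Theta$, $\tau'\in[\tau_*/2,\tau_*]$ and $h(G',G_*)\le n^{-1/2}$;
- every estimator has loss at least $\delta$ with probability at least $1/4$ under $G_*$ or under $G'$.

Let $z_\circ\approx1.543$ be the positive solution of $z\tanh(z/2)=1$, and put $c_\circ=\sigma(z_\circ)-1/2$.

**Theorem 3.3.** *Let $\tau_*\in[2/n,1]$.*

*(a) The minimax error is $\gtrsim(n\tau_*)^{-1/2}$ for $\mathcal T$, and $\gtrsim(\tau_*/n)^{1/2}$ for each $\mathcal D_{ij}$.*

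*(b) Suppose that $\theta^*$ is a star and $|c_i^*|\ne c_\circ$ for all $i$. Put $m=3$ if all biases vanish and $m=2$ otherwise. The minimax errors for $\mathcal T$ and for each $\mathcal D_{ik}$ are*
$$\gtrsim\min\{1,(n\tau_*^{2m-1})^{-1/2}\}.$$

*(c) Every star has contact order at least $2$, including those with a bias $\pm c_\circ$.*

The proof is in Appendix C.3. By the triangle inequality, the MLE bounds of Theorem 3.2 also hold under these alternatives $G'$. We draw two conclusions.

**(i)** Let $d\ge2$, and let $\mathcal X$ be a ball or a polytope. For almost every anchored router, $\beta_1,\dots,\beta_{k-1}$ are pairwise independent, and $c_1,\dots,c_{k-1}$ are distinct and avoid $0,\pm c_\circ$. Hence almost every router with nonempty cells belongs to one of the first two rows of Table 1. It belongs to the first exactly when two experts other than the anchor share a wall.

**(ii)** Cooling improves estimation of the router at a curved wall and worsens it in a star. Moreover, three experts can require a factor $\tau_*^{-2}$ fewer samples than two.

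## 4 Practical Implications

**1. Learned temperatures.** Up to logarithms, $n$ observations identify the temperature down to $n^{-1}$, $n^{-1/3}$ or $n^{-1/5}$ in the three rows of Table 1. The last case includes the two-expert router with zero biases.

**2. Expert selection.** Failure to estimate the temperature does not imply failure to select experts. Theorem 2.1 gives consistent selection throughout the range $\tau_*\ge1/n$.

**3. Model design.** By Proposition 2.4(d), normalizing the router weights gives the best exponent, even with $\sigma(z)=z$. Such normalization is used in cosine routers (Chi et al., 2022). It restricts the model, since the temperature becomes its only scale parameter.

## 5 Concluding Remarks

An activation separates the temperature from the router's scale through nonlinearity. At low temperature, that nonlinearity is cheap to observe along a curved wall and expensive to observe across a flat one. The contact order measures this difference.

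Our results assume bounded inputs and fixed, known $d$ and $k$. The upper and lower bounds differ by logarithms. For $d=1$, we have not computed the contact order of every sigmoid router that is not a star. Over-specified models and experts that coincide on a wall also remain open.

## References

- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*
- Chi, Z. et al. (2022). On the representation collapse of sparse mixture of experts. *NeurIPS*.
- Ekner, L. E. and Nejstgaard, E. (2013). Parameter identification in the logistic STAR model. University of Copenhagen Discussion Paper 13-07.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*.
- Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Statist.*
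- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
- Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation*.
- Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.
- Mammen, E. and Tsybakov, A. (1999). Smooth discrimination analysis. *Ann. Statist.*
- Nguyen, H., Akbarian, P. and Ho, N. (2024). Is temperature sample efficient for softmax Gaussian mixture of experts? *ICML*; arXiv:2401.13875.
- Nguyen, H., Ho, N. and Rinaldo, A. (2025). Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.
- Nie, X. et al. (2022). EvoMoE: An evolutional mixture-of-experts training framework via dense-to-sparse gate. Preprint.
- Pham, T. M. et al. (2026). Rethinking multinomial logistic mixture of experts with sigmoid gating function. arXiv:2602.01466.
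- Rastegar, R. (2026). Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*

# Supplementary Material

We abbreviate $h=h(G,G_*)$. By (R2), compactness and the upper bound on the input density,
$$\mathbb P(|s^*_{ij}(X)|\le t)\lesssim t\qquad(i\ne j,\ t>0). \tag{3}$$

## A Proofs for Density, Expert and Routing Estimation

### A.1 Separating the Gate from the Experts

The next lemma uses first-order identifiability in the sense of Ho and Nguyen (2016).

**Lemma A.1.** *Uniformly in both temperatures,*
$$\|\eta-\eta^*\|^2+\mathbb E\|\pi(X)-\pi^*(X)\|^2\lesssim h^2, \tag{4}$$
$$\mathbb P(I_\theta(X)\ne I_*(X))\lesssim(\tau_*h)^{2/3}+h^2. \tag{5}$$

*Proof.* Write $\zeta_i(x)=(a_i^\top x+b_i,\nu_i)$ and $f_\zeta=f(\cdot|\zeta)$.

**Local part.** At distinct points $\zeta$, the functions $f_\zeta,\partial_\mu f_\zeta,\partial_\nu f_\zeta$ are linearly independent. Indeed, they are Gaussians multiplied by polynomials of degrees $0,1,2$. In a nontrivial combination, the Gaussian present with lexicographically largest $(\nu,\mu)$ dominates as $y\to\infty$.

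By (A.3) and compactness, the $L^1(dy)$ norm of a combination at the points $\zeta_i^*(x)$ is therefore at least a constant times the norm of its coefficients, uniformly in $x$.

Let $V(x)=\sum_i(|\pi_i-\pi_i^*|+\pi_i^*\|\zeta_i-\zeta_i^*\|)$. Taylor's formula gives
$$p_G-p_{G_*}=\sum_i\big[(\pi_i-\pi_i^*)f_{\zeta_i^*}+\pi_i^*(\zeta_i-\zeta_i^*)^\top\nabla f_{\zeta_i^*}\big]+R,$$
where $\|R\|_{L^1(dy)}\lesssim\|\eta-\eta^*\|V(x)$. If $\|\eta-\eta^*\|\le\kappa$ for a small constant $\kappa$, it follows that $\|p_G-p_{G_*}\|_{L^1(dy)}\gtrsim V(x)$. Hence $h^2\gtrsim\mathbb EV^2$. This proves (4), because $\pi_i^*\ge1/k$ on $\mathcal C_i$, which has nonempty interior.

**Global part.** It remains to bound $h$ away from zero when $\|\eta-\eta^*\|\ge\kappa$. Suppose that $h\to0$ along a sequence of such parameters, with arbitrary true and fitted temperatures. Along a subsequence, the experts converge to some $\eta\ne\eta^*$, and the two gates converge weak-$*$ in $L^\infty$ to $w,w^*$. Testing against bounded functions gives
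$$\sum_iw_i(x)f_{\zeta_i(x)}=\sum_iw_i^*(x)f_{\zeta_i^*(x)}\quad\text{for almost every }x.$$
We have $w_i^*\ge1/k$ almost everywhere on $\mathcal C_i$. By linear independence, some $j$ satisfies $\zeta_j(x)=\zeta_i^*(x)$ on a set of positive measure. Thus $\eta_j=\eta_i^*$, and (A.2) gives $j=i$. This holds for all $i$, contradicting $\eta\ne\eta^*$.

**Routing.** Let $M$ be the probability in (5), and let $\Delta(x)$ be the gap between the two largest true scores. If $I_*(x)=\{i\}\ne I_\theta(x)$, then $\pi_j\ge\pi_i$ for some $j\ne i$. Therefore
$$\|\pi-\pi^*\|_1\ge\pi_i^*-\pi_j^*\ge(1-e^{-\Delta/\tau_*})/k.$$
By (3), a subset of these inputs of mass at least $M/2$ has $\Delta\gtrsim M$. Now (4) gives $h^2\gtrsim M\min\{1,M^2/\tau_*^2\}$, which implies (5). ∎

### A.2 Proof of Theorem 2.1

We use the bracketing method of Wong and Shen (1995) at a single scale. On the convex hull of the parameter set of the MLE,
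$$\|\nabla_Gp_G(y|x)\|\le Cn^2e^{-y^2/C}.$$
Partition the parameter set into at most $n^{C'}$ pieces whose diameters are a small multiple of $n^{-4}$. The upper envelope $U$ of the densities in a piece then satisfies $\mathbb E_X\int(U-p_G)\,dy\le n^{-2}$ for each $G$ in that piece.

If the piece contains some $G$ with $h\ge\epsilon$, then $\sqrt U\le\sqrt{p_G}+\sqrt{U-p_G}$ and Cauchy–Schwarz give
$$\mathbb E\sqrt{U/p_{G_*}}\le1-\epsilon^2+1/n.$$
The MLE can lie in this piece only if the product of $U/p_{G_*}$ over the sample is at least one. By Markov's inequality, this has probability at most $e^{1-n\epsilon^2}$. Take $\epsilon$ to be a large multiple of $\epsilon_n$ and sum over the pieces. This proves the first bound, and Lemma A.1 gives the others. ∎

## B Proofs for General Activation Functions

### B.1 Two Estimates near a Wall

Fix $x_0\in W_{ij}$. By (R2), there are analytic coordinates $(v,u)\in K\times[-\rho,\rho]$ centered at $x_0$, with $u=s_{ij}^*$. Here $\rho\le1$, and $K$ is a closed ball in $\mathbb R^{d-1}$, or a point of unit mass if $d=1$. Take the chart small enough that it lies in $\operatorname{int}\mathcal X$ and that $i,j$ have the two largest true scores on it.

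Let $\|g\|_{C^r}$ denote the norm in this chart, and define the seminorm
$$N_r(g)=\max_{0\le l\le r}\max_{v\in K}|\partial_u^lg(v,0)|.$$
Then $N_r(g)=0$ exactly when all derivatives of $g$ up to order $r$ vanish on the patch $\{u=0\}$.

**Lemma B.1.** *Let $\lambda=\tau_*/\tau$ and $g=\lambda s_{ij}^\theta-s_{ij}^*$. Then*
$$h^2\gtrsim\int_K\int_0^{\rho\tau_*}\min\{1,g^2/\tau_*^2\}\,du\,dv. \tag{6}$$
*If $m\ge1$ and $\|g\|_{C^{m+1}}\le LN_m(g)$, then, with a constant depending also on $L$ and $m$,*
$$h^2\gtrsim\tau_*\min\{1,\tau_*^{2m-2}N_m(g)^2\}. \tag{7}$$

*Proof.* On the domain of integration, $\pi_i^*,\pi_j^*\ge1/(ek)$. If $\|\pi-\pi^*\|\le1/(2ek)$ there, then
$$|g|/\tau_*=|\log(\pi_i/\pi_j)-\log(\pi_i^*/\pi_j^*)|\lesssim\|\pi-\pi^*\|.$$
So in every case $\|\pi-\pi^*\|\gtrsim\min\{1,|g|/\tau_*\}$, and (4) gives (6).

For (7) we use the elementary sublevel-set argument (see Carbery et al., 1999). Let $N=N_m(g)$ be attained at order $r$ and point $v_0$. The hypothesis gives $\kappa\in(0,\rho]$, depending only on $L$ and the chart, such that $|\partial_u^rg|\ge N/2$ whenever $\|v-v_0\|\le\kappa$ and $|u|\le\kappa$.

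Put $t=\kappa\tau_*/(r+1)$. For such $v$ and for $u\in[0,t]$, the $r$-th finite difference of $g(v,\cdot)$ at $u$ with step $t$ has modulus at least $Nt^r/2$. Hence
$$\max_{0\le l\le r}|g(v,u+lt)|\ge2^{-r-1}Nt^r.$$
Integrating in $u$ and $v$ shows that the integral in (6) is $\gtrsim\tau_*\min\{1,N^2\tau_*^{2r-2}\}$. Since $r\le m$ and $\tau_*\le1$, (7) follows. ∎

**Lemma B.2.** *Fix an integer $q\ge0$ and $\kappa\in(0,1]$. Suppose that for all $x\in\mathcal X$, $i\in I_*(x)$ and $j\ne i$, the number $t=s_{ij}^*(x)$ satisfies*
$$|\lambda s_{ij}^\theta(x)-t|\le\delta t^q,\qquad\lambda s_{ij}^\theta(x)\ge\kappa t-\tau_*. \tag{8}$$
*Then $G=(\theta,\tau_*/\lambda,\eta^*)$ satisfies $h^2\lesssim\delta^2\tau_*^{2q-1}$.*

*Proof.* The experts agree, so Cauchy–Schwarz gives $2h^2\le\mathbb E\|\sqrt\pi-\sqrt{\pi^*}\|^2$. For $i\in I_*(x)$, the vectors $\sqrt\pi$ and $\sqrt{\pi^*}$ are the normalizations of
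$$(e^{-\lambda s_{ij}^\theta/2\tau_*})_{j\le k}\quad\text{and}\quad(e^{-s_{ij}^*/2\tau_*})_{j\le k}.$$
Both vectors have norm at least one. Their normalizations are therefore projections onto the unit ball, and this projection is 1-Lipschitz. By the mean value theorem and (8),
$$h^2\lesssim\frac{\delta^2}{\tau_*^2}\sum_{i\ne j}\mathbb E\big[|s_{ij}^*|^{2q}e^{-\kappa|s_{ij}^*|/\tau_*}\big]\lesssim\delta^2\tau_*^{2q-2}\sum_{i\ne j}\mathbb Ee^{-\kappa|s_{ij}^*|/2\tau_*}.$$
Each last expectation is $O(\tau_*)$ by (3). ∎

We will also use Le Cam's inequality: the two error probabilities of any test between $G$ and $G_*$ sum to at least
$$1-\sqrt{1-(1-h^2)^{2n}}. \tag{9}$$

### B.2 Proof of Theorem 2.3

**Part (a).** By Theorem 2.1, it suffices to show that any deterministic sequence $G_n$ with $h^2=o(\tau_n^{2m-1})$ has temperature ratios $\lambda_n\to1$. Take any subsequence along which $\theta_n\to\theta\in\Theta$ and $\lambda_n\to\lambda\in[0,\infty]$.

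*Step 1: the partitions agree.* By (5) and Fatou's lemma, $\mathcal C_i(\theta^*)\cap\mathcal C_j(\theta)$ is null for $i\ne j$. It is relatively open in $\mathcal X$, so it is empty. By (R2), the union of the cells of either router is dense. Corresponding cells therefore have the same closure.

For a regular router, (R2) and (R3) show that $i\in I_\theta(x)$ exactly when $x\in\overline{\mathcal C_i(\theta)}$. Hence $I_\theta=I_*$.

*Step 2: the ratio is finite.* Fix a wall chart and put $g_n=\lambda_ns_{ij}^{\theta_n}-s_{ij}^*$. If $\lambda=\infty$, then $g_n/\lambda_n\to s_{ij}^\theta$ in $C^2$. By (R2), $N_1(s_{ij}^\theta)>0$. Thus (7) applies with order one and fixed $L$, and gives $h^2\gtrsim\tau_n$. This is a contradiction.

*Step 3: the limit is a mimic.* Now $g_n\to g=\lambda s_{ij}^\theta-s_{ij}^*$ in $C^{m+1}$. If $N_m(g)>0$, then (7) gives $h^2\gtrsim\tau_n^{2m-1}$, again a contradiction. So $N_m(g)=0$ in every wall chart. Since $N_1(s^*_{ij})=1$, we have $\lambda\ne0$. Thus $(\theta,\lambda)$ is an $m$-mimic, and $\lambda=1$.

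**Part (b).** For $q=1$, take $(\theta,\lambda)=(\theta^*,2)$, which satisfies (8). For $q\ge2$, take a $(q-1)$-mimic with $\lambda\ne1$. We verify (8) on the compact set $\{x:i\in I_*(x)\}$. There, $s_{ij}^*$ and $s_{ij}^\theta$ are nonnegative and have the same zeros, namely the points with $i,j\in I_*(x)$.

Near such a zero, use $u=s_{ij}^*$ as an analytic coordinate in $\mathbb R^d$. By (R3), the connected local hypersurface $\{u=0\}$ contains a relatively open piece of $W_{ij}$. The derivatives $\partial_u^l(\lambda s_{ij}^\theta-s_{ij}^*)$ with $l<q$ vanish on this piece. By analyticity, they vanish on the whole local hypersurface.

Taylor's formula gives $|\lambda s_{ij}^\theta-u|\lesssim|u|^q$. Since $q\ge2$, the left side is at most $|u|/2$ on a smaller neighborhood. Outside finitely many such neighborhoods, both score differences are bounded away from zero. Hence (8) holds with fixed $\delta,\kappa$.

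Lemma B.2 gives $h^2\lesssim\tau_n^{2q-1}=O(1/n)$, so (9) is bounded away from zero. An estimator with vanishing relative error under both sequences would give a consistent test, which is impossible. ∎

### B.3 Proofs of Proposition 2.4 and the GELU Example

**(a)** The wall is $\{\beta_1^{*\top}x=z_0\}$, where $\sigma(z_0)+c_1^*=\sigma(0)$. For $r>0$, set
$$\beta_1=r\beta_1^*,\qquad c_1=\sigma(0)-\sigma(rz_0),\qquad\lambda=\frac{\sigma'(z_0)}{r\sigma'(rz_0)}. \tag{10}$$
This preserves the partition and matches the gradient on the wall. It is therefore a 1-mimic for $r$ near one.

If $z_0=0$, then $\lambda=1/r$. If $z_0\ne0$ and $\lambda=1$ for all $r$ near one, then $z\sigma'(z)$ is constant by analyticity. This is impossible, since it vanishes at $0$ but not at $z_0$. In both cases some mimic has $\lambda\ne1$.

**(b)** Matching values and gradients on the wall forces every 1-mimic to have the form (10) with $z_0=0$. As a function of $z=\beta_1^{*\top}x$, its discrepancy has derivative
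$$e^{(rz)^{q-1}}-e^{z^{q-1}}=(r^{q-1}-1)z^{q-1}+O(z^q).$$
For $r\ne1$ it is a $(q-1)$-mimic but not a $q$-mimic.

**(c)** Write $\beta_{1}^*=\bar\beta+\omega$ and $\beta_2^*=\bar\beta-\omega$. Keep the biases and replace $\omega$ by $\omega/\lambda$, which preserves the partition. With $z=\bar\beta^\top x$ and $w=\omega^\top x$, the discrepancy is
$$\lambda[\sigma(z+w/\lambda)-\sigma(z-w/\lambda)]-[\sigma(z+w)-\sigma(z-w)].$$
It is odd in $w$ and has no linear term, so it is divisible by $w^3$. This gives a 2-mimic for every $\lambda$ near one.

**(d)** Some wall $W_{ik}$ is nonempty. On it, a 1-mimic satisfies $\lambda\sigma'(\beta_i^\top x)\beta_i=\sigma'(\beta_i^{*\top}x)\beta_i^*$. The unit vectors $\beta_i,\beta_i^*$ are thus equal, and $\lambda=1$.

**GELU.** Here $\sigma(z)=z\Phi(z)$ and $\sigma''(z)=(2-z^2)\Phi'(z)$, with $\Phi$ the standard normal distribution function. For $z_0>0$, the sign of $\sigma(z)-\sigma(z_0)$ is that of $z-z_0$. Thus (10) still gives a 1-mimic. It gives a 2-mimic when $\psi(rz_0)=\psi(z_0)$, where
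$$\psi(z)=z\sigma''(z)/\sigma'(z). \tag{11}$$
The function $\psi$ is positive on $(0,\sqrt2)$ and vanishes at both endpoints. Unless $z_0$ is one of its finitely many maximizers, another point $rz_0$ of this interval has the same value. Finally, $z\sigma'(z)$ is strictly increasing there, so $\lambda\ne1$. ∎

## C Proofs for the Sigmoid Activation Function

### C.1 What One Wall Determines

Fix a wall $W_{ij}$ of order $m$, with $j=k$ for an anchor wall, and fix a chart on it. Put $s^*=s_{ij}^*$. Let $S=\{\xi^*\}$ for an anchor wall, and $S=\{\xi^*,\xi^{*\dagger}\}$ for a curved wall.

**Lemma C.1.** *For all $\theta\in\Theta$ and $\lambda>0$, the function $g=\lambda s_{ij}^\theta-s^*$ satisfies*
$$\|g\|_{C^{m+1}}+\min\{1,|\log\lambda|+\operatorname{dist}(\xi,S)\}\lesssim N_m(g). \tag{12}$$
*For a curved wall, also $N_0(s_{ij}^\theta)\asymp\operatorname{dist}(\xi,S)$ when $\xi$ is near $S$.*

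Analytic continuation is a classical tool for identifying a sigmoid network from its output (Fefferman, 1994). Here we apply it to a piece of a zero set.

*Proof.* **Step 1: reduction to three claims.** Let $R$ bound the weight norms in $\Theta$, and put $Q(z,w)=\int_0^1\sigma'(tz+(1-t)w)\,dt$. Consider the family
$$F(x)=\alpha\,(e^\top x)\,Q(\beta^\top x,\beta'^\top x)+\gamma, \tag{13}$$
where $\alpha\ge0$, $\gamma\in\mathbb R$, $\|e\|=1$, $\|\beta\|,\|\beta'\|\le R$ and $\beta-\beta'\in[0,\infty)e$. For an anchor wall, also require $\beta'=0$. The parameter set is compact whenever $\alpha+|\gamma|$ is restricted to a compact interval.

Every $\lambda s_{ij}^\theta$ has this form, with $\alpha=\lambda\|\beta_i-\beta_j\|$ and $\gamma=\lambda(c_i-c_j)$. Call the parameters *proper* if $\alpha>0$ and $\beta\ne\beta'$. In that case
$$F=\lambda[\sigma(\beta^\top x)-\sigma(\beta'^\top x)+c'],\qquad\lambda=\alpha/\|\beta-\beta'\|,\quad c'=\gamma/\lambda,$$
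so $\xi=(\beta,\beta',c')$ and $\lambda$ depend continuously on them. We claim:

1. $N_1(F)>0$ whenever $\alpha+|\gamma|>0$.
2. $N_m(F-s^*)=0$ only for proper parameters with $(\xi,\lambda)\in S\times\{1\}$.
3. At each point of $S\times\{1\}$, the derivative $\dot g$ in any nonzero direction of $(\xi,\lambda)$ satisfies $N_m(\dot g)>0$. For an anchor wall, $\beta_j$ is held at zero.

These claims imply (12), as follows. If $\alpha+|\gamma|$ exceeds a large constant, Claim 1, homogeneity and compactness give
$$N_m(g)\gtrsim1+\alpha+|\gamma|\gtrsim1+\|g\|_{C^{m+1}}.$$
Near $S\times\{1\}$, Claim 3 and Taylor's formula show that $N_m(g)$ and $\|g\|_{C^{m+1}}$ are both comparable to $|\lambda-1|+\operatorname{dist}(\xi,S)$. On the remaining compact set, $\|g\|_{C^{m+1}}$ is bounded, and $N_m(g)$ is bounded away from zero by Claim 2.

**Step 2: the claims for an anchor wall.** Put $z=\beta_i^{*\top}x$. The wall lies in $\{z=z_0\}$, and $z_0=0$ exactly when $m=3$. In (13) we have $\nabla F=\alpha\sigma'(\beta^\top x)e$, which proves Claim 1.

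For Claim 2, equality of gradients forces $\alpha>0$, $e=\beta_i^*/\|\beta_i^*\|$ and $\beta=r\beta_i^*$ with $r\ge0$. Thus $F$ is a function of $z$, and
$$(\log F')'(z)=-r\tanh(rz/2).$$
If $z_0\ne0$, matching two derivatives gives $r\tanh(rz_0/2)=\tanh(z_0/2)$. Strict monotonicity in $r$ forces $r=1$. If $z_0=0$, matching three derivatives gives $r^2=1$. In both cases, the first derivative and the value then give $\lambda=1$ and $c'=c_i^*$.

For Claim 3, write $\dot g=\sigma'(z)\dot\beta^\top x+\dot c+\dot\lambda s^*$, and suppose that $N_m(\dot g)=0$. Vanishing on the patch forces $\dot\beta=\mu\beta_i^*$ for some $\mu\in\mathbb R$. Hence
$$d\dot g/dz=\sigma'(z)\,[\mu(1+\psi(z))+\dot\lambda],\qquad\psi(z)=-z\tanh(z/2),$$
with $\psi$ as in (11). The bracket and its first $m-1$ derivatives vanish at $z_0$. But $\psi'(z_0)\ne0$ for $z_0\ne0$, and $\psi''(0)=-1$. So $\mu=0$, and then $\dot\lambda=\dot c=0$.

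**Step 3: the shape of a curved wall.** Put $z=\beta_i^{*\top}x$ and $w=\beta_j^{*\top}x$. Let $x^\perp$ be the component of $x$ orthogonal to both weight vectors. Exchanging $i,j$ if necessary, we have $c=c_i^*-c_j^*\in(0,1)$.

The full zero set $\Sigma=\{s^*=0\}\subset\mathbb R^d$ is parametrized analytically by $x^\perp$ and $p\in(0,1-c)$, through
$$\sigma(z)=p,\qquad\sigma(w)=p+c.$$
It is connected, so an analytic function on $\mathbb R^d$ that vanishes on the patch vanishes on $\Sigma$. We use its two ends.

- As $p\downarrow0$, we have $z\to-\infty$ and $e^z\asymp p$. The coordinate $w$ extends smoothly to $p=0$, with nonzero derivative.
- As $p\uparrow1-c$, we have $w\to+\infty$ and $e^{-w}\asymp1-c-p$. The coordinate $z$ extends smoothly, with nonzero derivative.

In particular, no nonzero linear form is constant on $\Sigma$.

**Step 4: Claims 1 and 2 for a curved wall.** Suppose that $F$ vanishes on $\Sigma$ and $\alpha+|\gamma|>0$. Then $\alpha>0$.

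First suppose that $\beta=\beta'$. Then $(e^\top x)\sigma'(\beta^\top x)$ is constant on $\Sigma$, and the constant is nonzero by Step 3. On $x^\perp=0$, write this product as
$$(Az+Bw)\,\sigma'(A'z+B'w).$$
At the first end it would tend to zero if $A'\ne0$. So $A'=0$, and boundedness then forces $A=0$. The second end likewise gives $B'=B=0$. The product is zero, a contradiction.

The parameters are therefore proper, and
$$\sigma(\ell_1)-\sigma(\ell_2)+c'=0\quad\text{on }\Sigma \tag{14}$$
for distinct linear forms $\ell_1,\ell_2$. Clearly $|c'|<1$. Also $c'\ne0$, since otherwise $\ell_1-\ell_2$ would vanish on $\Sigma$.

The two forms are linearly independent. Otherwise the left side of (14) would be a nonconstant analytic function of one nonzero linear form. Its zeros would be discrete, so that form would be constant on the connected set $\Sigma$.

Neither form depends on $x^\perp$. Otherwise, along a line in $\Sigma$, one sigmoid in (14) would range over all of $(0,1)$ and force the other outside $(0,1)$.

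If both forms involved $z$, both sigmoids would tend to $0$ or $1$ at the first end, making $c'$ an integer. By the second end, they cannot both involve $w$ either. Hence $\{\ell_1,\ell_2\}=\{Az,Bw\}$ with $AB\ne0$, and $\sigma(Az)-\sigma(Bw)$ is constant on $\Sigma$.

At the first end, these two sigmoids approach their limits at the exact orders $p^{|A|}$ and $p$. Thus $|A|=1$, and the second end gives $|B|=1$. Now $\sigma(Az)$ is $p$ or $1-p$, and $\sigma(Bw)$ is $p+c$ or $1-p-c$. Their difference is constant only if $A=B$. This leaves two possibilities:

- $(\ell_1,\ell_2)$ is $(z,w)$ or $(-w,-z)$, so that $\xi\in S$ and $F=\lambda s^*$;
- $(\ell_1,\ell_2)$ is $(w,z)$ or $(-z,-w)$, so that $F=-\lambda s^*$.

Since $\partial_us^*=1$, Claims 1 and 2 follow.

**Step 5: Claim 3 for a curved wall.** By the symmetry $\xi\mapsto\xi^\dagger$, it suffices to work at $\xi^*$. There
$$\dot g=\sigma'(z)\ell_1-\sigma'(w)\ell_2+\dot c+\dot\lambda s^*,\qquad \ell_l=A_lz+B_lw+\mu_l^\top x^\perp.$$
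Suppose that $N_0(\dot g)=0$, so that $\dot g$ vanishes on $\Sigma$. Varying $x^\perp$ gives $\sigma'(z)\mu_1=\sigma'(w)\mu_2$. The first end forces $\mu_2=0$, and then $\mu_1=0$.

Boundedness at the first end gives $A_2=0$, and at the second end it gives $B_1=0$. We are left with
$$A_1\,p(1-p)\log\frac p{1-p}=B_2\,w\sigma'(w)-\dot c.$$
The right side is differentiable at $p=0$, so $A_1=0$. Since $w\sigma'(w)$ is not constant, $B_2=\dot c=0$. Thus $\dot\xi=0$. If also $N_1(\dot g)=0$, then $\dot\lambda=0$. This proves Claim 3.

The conclusion $\dot\xi=0$ used only $N_0(\dot g)=0$. Taylor's formula at $\lambda=1$ therefore proves the last assertion of the lemma. ∎

By Claim 2, every $m$-mimic has $\lambda=1$ when a wall of order $m$ exists. In particular, the contact order of a regular anchored sigmoid router among anchored routers is at most three.

### C.2 Proof of Theorem 3.2

By (12), the hypothesis of (7) holds with a fixed $L$. Hence
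$$h^2\gtrsim\tau_*^{2m-1}\min\{1,N_m(g)^2\},$$
and another application of (12) gives (1).

Now let $m=1$, and suppose that $h^2/\tau_*$ is small. Put $D=\operatorname{dist}(\xi,S)$. The same inequalities give
$$\|g\|_{C^1}+|\log\lambda|+D\lesssim h/\sqrt{\tau_*}.$$
By Lemma C.1, the function $g(v,0)=\lambda s_{ij}^\theta(v,0)$ has maximum modulus $\asymp D$. Its Lipschitz constant is $O(D)$, because $\|s_{ij}^\theta-s^*\|_{C^1}\lesssim D$ and $s^*(v,0)=0$. So $|g(v,0)|\gtrsim D$ on a subset of $K$ whose measure is bounded below.

For $0\le u\le\rho\tau_*$, we have $|g(v,0)|\le|g(v,u)|+\tau_*\|g\|_{C^1}$. Averaging and using (6) yields
$$\min\{1,D^2/\tau_*^2\}\lesssim h^2/\tau_*+\|g\|_{C^1}^2\lesssim h^2/\tau_*.$$
The right side is small, so $D^2\lesssim\tau_*h^2$. This proves (2). The statements about the MLE follow from Theorem 2.1. ∎

### C.3 Proof of Theorem 3.3

If $nh^2\le1/8$, then (9) is at least $1/2$. The minimax error is then at least half the distance between the two parameters. It remains to construct suitable alternatives. Below, $\kappa$ is a sufficiently small constant.

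**(a)** Keep $\theta^*$ and take $\lambda=1+\delta$ with $\delta=\kappa(n\tau_*)^{-1/2}$. Lemma B.2 with $q=1$ gives $h^2\lesssim\kappa^2/n$, while $\mathcal T\asymp\delta$.

For the router loss, assume without loss of generality that $i<k$. Keep $\lambda=1$ and move $\beta_i^*$ by a vector of length $\delta=\kappa\sqrt{\tau_*/n}\le\kappa\tau_*$. All scores change by $O(\delta)$. Lemma B.2 with $q=0$ gives $h^2\lesssim\kappa^2/n$, while $\mathcal D_{ij}\asymp\delta$.

**(b)** In a star, every $i<k$ has an anchor wall, contained in $\{\beta_i^{*\top}x=z_i\}$ with $\sigma(z_i)+c_i^*=1/2$. For $\lambda=1+\delta$, consider the equation
$$\lambda r_i\sigma'(r_iz_i)=\sigma'(z_i). \tag{15}$$
The assumption $|c_i^*|\ne c_\circ$ means that $1+\psi(z_i)\ne0$. By the implicit function theorem, (15) has a solution with $|r_i-1|\asymp\delta$ for small $\delta>0$. Set
$$\beta_i=r_i\beta_i^*,\qquad c_i=1/2-\sigma(r_iz_i).$$
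With $z=\beta_i^{*\top}x$, we have
$$\lambda s_{ik}^\theta-s_{ik}^*=\lambda[\sigma(r_iz)-\sigma(r_iz_i)]-[\sigma(z)-\sigma(z_i)].$$
This function and its first derivative vanish at $z_i$. If $z_i=0$, its second derivative vanishes there too, since $\sigma''(0)=0$. Its $C^3$ norm on the relevant bounded interval is $O(\delta)$. Since $|s_{ik}^*|\asymp|z-z_i|$ on $\mathcal X$, we obtain
$$|\lambda s_{ik}^\theta-s_{ik}^*|\lesssim\delta\,|s_{ik}^*|^m.$$

For distinct $i,j<k$, the star property and (R3) show that $s_{ij}^*$ is bounded away from zero on $\{x:i\in I_*(x)\}$. The discrepancy there is $O(\delta)$, so the same bound holds.

For small $\delta$, each of these discrepancies is at most half the corresponding true score gap. Thus (8) holds with $q=m$, and $h^2\lesssim\delta^2\tau_*^{2m-1}$. Both $\mathcal T$ and every $\mathcal D_{ik}$ are $\asymp\delta$. Choose $\delta=\kappa\min\{1,(n\tau_*^{2m-1})^{-1/2}\}$.

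**(c)** If $|c_i^*|=c_\circ$, the logarithmic derivative of $r\mapsto r\sigma'(rz_i)$ is $(1+\psi(rz_i))/r$. It changes from positive to negative at $r=1$. So (15) still has solutions $r_i\to1$ as $\lambda\downarrow1$.

Fix $\lambda>1$ close to one and use the construction in (b). Its estimates hold with exponent two and with $\delta$ replaced by $|\lambda-1|+\max_i|r_i-1|$. The discrepancies are again at most half the true score gaps, so $I_\theta=I_*$. This is a 1-mimic with $\lambda\ne1$. ∎

## D Regularity of Generic Routers

**Proposition D.1.** *If $\mathcal X$ is a ball or a polytope, then (R2) and (R3) hold on an open set of full measure, both among all routers and among anchored routers.*

*Proof.* Stratify $\mathcal X$ into its interior and either its bounding sphere or its relatively open faces. For $I\subset\{1,\dots,k\}$ with $|I|\ge2$ and $i\in I$, put $\Psi_I=(s_{li}^\theta)_{l\in I\setminus\{i\}}$. Call $\theta$ *transversal* if zero is a regular value of every $\Psi_I$ on every stratum.

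For fixed weights, the bias differences translate $\Psi_I$ arbitrarily, whether or not $c_k=0$. By Sard's theorem, almost every router is transversal. Transversality is open by compactness, since surjectivity along a stratum persists at nearby points of that stratum and of the larger strata adjoining it. It also implies (R2).

For (R3), let $x$ lie in a stratum $E$, with $i,j\in I=I_\theta(x)$. Choose $v$ with $x+v\in\operatorname{int}\mathcal X$. The implicit function theorem gives points $x_t\in E$, tending to $x$ as $t\downarrow0$, with $\Psi_I(x_t+tv)=0$. By convexity, $x_t+tv$ is an interior point for small $t>0$.

The map $\Psi_I$ is a submersion there. Hence arbitrarily close points satisfy $s_{ji}^\theta=0$ and $s_{li}^\theta<0$ for all $l\in I\setminus\{i,j\}$. The scores outside $I$ remain smaller by continuity, so these points belong to $W_{ij}$. ∎
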